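# Cycle Quantifiers and Fixpoints Do Not Capture Cycle-Bisimulation-Invariant MSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cycle-CTL\* extends CTL\* with quantifiers over cycles, the paths that return infinitely often to their first world. It is invariant under a matching notion of cycle-bisimulation. For ordinary bisimulation, the Janin–Walukiewicz theorem says that modalities and fixpoints express every invariant property of monadic second-order logic (MSO). We ask whether the same holds for cycle-bisimulation.

We prove that it does not. Over countable Kripke structures, we give an invariant MSO property that cannot be expressed with fixpoints, path quantifiers and cycle quantifiers, even if the quantifiers may test arbitrary ω-languages. Over finite structures, the analogous theorem fails for ω-regular tests. We also show that, over countable structures, no invariant extension of Cycle-CTL\* has Craig interpolation. Finally, again over countable structures, we recover expressive completeness for the finer bisimulation that matches finite loops. Its invariant MSO properties are exactly those of the μ-calculus with regular loop operators.

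## 1 Introduction

A temporal logic usually comes with a behavioural equivalence that its formulas respect. The logic is *expressively complete* if it defines every property of some classical logic that respects this equivalence. For bisimulation, van Benthem proved that modal logic is complete with respect to first-order logic [3]. Janin and Walukiewicz proved that the μ-calculus is complete with respect to MSO [12]. Their theorem has been carried over to guarded bisimulation [11], to many coalgebraic logics [9], and to finite structures [5].

Fontaine, Mogavero, Murano, Perelli and Sorrentino [10] introduced *Cycle-CTL\**, which can quantify over cycles, and an equivalence for it called *cycle-bisimulation*. They proved invariance, established a tree-like model property, and observed that the logic misses some properties of the μ-calculus. These results suggest that only fixpoints are lacking. This leads to a question that, to our knowledge, has not been considered:

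> Do fixpoints, path quantifiers and cycle quantifiers express every MSO property that is invariant under cycle-bisimulation?

In this paper we show that the answer is no, and that stronger path formulas do not help. Our main result, Theorem 3, gives one invariant MSO property of countable structures that remains inexpressible when the quantifiers may test arbitrary sets of infinite words.

The reason is that a cycle is a concatenation of finite loops, but its trace does not show where these loops begin. It is well known that different sets of words can have the same ω-power [13]. Sometimes the starting points are nevertheless determined by behaviour, because any other choice would produce an infinite descent. MSO can exploit this. To show that monotone fixpoints cannot, we translate formulas into two-way automata with infinitely many states and run them on trees of large ordinal rank.

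We obtain two further negative results. Over finite structures, completeness fails for ω-regular tests (Theorem 5), in contrast with [5]. Over countable structures, no cycle-bisimulation-invariant extension of Cycle-CTL\* has Craig interpolation (Theorem 4), whereas CTL\* has a bisimulation-invariant extension that does, namely the μ-calculus [6].

We also show how to restore completeness over countable structures. If bisimulations match finite loops, the invariant part of MSO is the μ-calculus with Danecki's loop operator [7] (Theorem 2). As a consequence, the original question has a positive answer on structures in which every world has a private idle step.

## 2 Fixpoint Logics with Cycle Detection

In this section we define the logics and the two properties that serve as counterexamples.

**Models.** As in [10], a *Kripke structure* $\mathcal K$ has a countable set of worlds, an initial world, an edge relation in which every world has a successor, and a labelling of worlds by subsets of a finite set of propositions. Paths are infinite. The *trace* of a sequence of worlds is its sequence of labels.

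A *loop* at $w$ is a sequence $w_0\dots w_{n-1}$ with $n\geq1$ and
$$w=w_0\to w_1\to\dots\to w_{n-1}\to w.$$
It may repeat worlds. A *cycle* at $w$ is a path from $w$ that visits $w$ infinitely often, that is, an infinite concatenation of loops at $w$.

**Definition 1 (Bisimulations).** Let $B$ be a bisimulation between two structures that relates their initial worlds. Two sequences of equal length *match* if they are $B$-related at every position.

- $B$ is a *cycle-bisimulation* [10] if, for all $(w,w')\in B$, every cycle at either world matches a cycle at the other.
- $B$ is a *loop-bisimulation* if the same holds for loops.

Every loop-bisimulation is a cycle-bisimulation, since matching loops can be concatenated. The converse fails: an unlabelled self-loop is cycle-bisimilar, but not loop-bisimilar, to an unlabelled ring of two worlds.

**Syntax.** Let $\Sigma_k$ be the set of subsets of $\{1,\dots,k\}$.

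**Definition 2 (Logics).** The formulas of $L_\mu^{\circlearrowleft}$ are given by
$$\varphi::=p\mid Z\mid\neg\varphi\mid\varphi\vee\varphi\mid\mu Z.\varphi\mid \mathsf E_\Lambda(\varphi_1,\dots,\varphi_k)\mid \mathsf E^{\circlearrowleft}_\Lambda(\varphi_1,\dots,\varphi_k),$$
where $Z$ occurs positively in $\mu Z.\varphi$ and $\Lambda\subseteq\Sigma_k^\omega$ is an arbitrary set. A formula is *regular* if all its sets $\Lambda$ are ω-regular.

The logic $L_\mu^{\mathrm{loop}}$ is the modal μ-calculus with the additional operators $\mathsf{loop}_\Gamma(\varphi_1,\dots,\varphi_k)$, for regular $\Gamma\subseteq\Sigma_k^+$.

**Semantics.** A sequence of worlds $y_0y_1\dots$ *fits* a word $a_0a_1\dots$ of the same length if $y_i$ satisfies $\varphi_j$ whenever $j\in a_i$. At a world $w$:

- $\mathsf E_\Lambda(\bar\varphi)$ holds if some path from $w$ fits a word of $\Lambda$;
- $\mathsf E^{\circlearrowleft}_\Lambda(\bar\varphi)$ holds if some cycle at $w$ fits a word of $\Lambda$;
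- $\mathsf{loop}_\Gamma(\bar\varphi)$ holds if some loop at $w$ fits a word of $\Gamma$.

These operators are monotone, so fixpoints have their usual meaning. A structure satisfies a sentence if its initial world does. MSO sentences may refer to the edges, the labels and the initial world.

**Examples.** Our first property uses one proposition $p$. We write $1$ for the label $\{p\}$ and $0$ for the empty label.

> $\Phi$: the initial world has a loop with trace in $(001)^+$, and it has no path with trace in $\big(01(001)^*\big)^\omega$.

The second condition is expressed by the CTL\* formula
$$\neg\mathsf E\big(\neg p\wedge \mathsf Xp\wedge \mathsf G(p\to\mathsf X\neg p)\wedge \mathsf G(p\vee\mathsf Xp\vee\mathsf{XX}p)\wedge\mathsf{GF}(p\wedge\mathsf{XX}p)\big).$$

Our second property is in the style of the promptness example of [10]. It uses three labels $0$, $1$ and $\#$.

> $\Psi$: for every $n\geq1$, the initial world has a cycle with trace in $\big(\#(0011)^{\geq n}\big)^\omega$.

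## 3 Model-Theoretic Properties

We first establish the invariance of our logics and examples. We then determine the part of MSO that is invariant under loop-bisimulation.

### Invariance Properties

**Proposition 1.** The logic $L_\mu^{\circlearrowleft}$ is invariant under cycle-bisimulation, and $L_\mu^{\mathrm{loop}}$ is invariant under loop-bisimulation. In expressive power,
$$\text{Cycle-CTL}^*\ \leq\ \text{regular }L_\mu^{\circlearrowleft}\ \leq\ L_\mu^{\mathrm{loop}}\ \leq\ \text{MSO}.$$

*Proof.* If the arguments of an operator agree on related worlds, then matching sequences fit the same words. Invariance follows by induction on formulas and on fixpoint approximants.

To translate a quantifier of Cycle-CTL\*, take its maximal state subformulas and their negations as arguments. Let $\Lambda$ contain the words that select one formula of each complementary pair at each position and satisfy the path formula.

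For ω-regular $\Lambda$, the operator $\mathsf E_\Lambda$ has a standard translation into the μ-calculus. For $\mathsf E_\Lambda^{\circlearrowleft}$, fix a Büchi automaton for $\Lambda$. The operator holds at $w$ iff, for some state $q$, there are two loops at $w$: one fits a word leading from an initial state to $q$, and the other fits a word leading from $q$ to $q$ through an accepting state.

Finally, $\mathsf{loop}_\Gamma$ is a reachability condition in the product with a finite automaton, so it is MSO-definable. ∎

Having a loop with a given trace is not, in general, invariant under cycle-bisimulation. The second condition of $\Phi$ makes it so.

**Theorem 1 (Two Invariant Properties).** Both $\Phi$ and $\Psi$ are invariant under cycle-bisimulation. The property $\Phi$ is MSO-definable, and $\Psi$ is MSO-definable over finite structures.

*Proof.* The property $\Phi$ is MSO-definable by Proposition 1. Let $\mathcal K$ satisfy $\Phi$, and let $B$ be a cycle-bisimulation to $\mathcal K'$. Write $w$ and $w'$ for the initial worlds. The second condition of $\Phi$ transfers to $\mathcal K'$ by ordinary bisimulation.

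Let $\lambda$ be a loop at $w$ with trace in $(001)^+$. The cycle $\pi=\lambda^\omega$ matches a cycle $\pi'$ at $w'$. Choose $j>0$ with $\pi'_j=w'$. Since $w'$ has label $0$, we have $j\equiv0$ or $j\equiv1\pmod 3$. In the first case, $w'$ has the required loop.

Suppose that $j\equiv1$. Both $\pi_j$ and $w$ are related to $w'$, so they are bisimilar. Following $\pi$ from position $j$ to the end of the current copy of $\lambda$, we reach $w$ after reading a word of $01(001)^*$. Hence, from every world bisimilar to $w$, such a word leads to a world bisimilar to $w$. Iterating gives a path from $w$ that $\Phi$ forbids. So this case does not occur.

The property $\Psi$ depends only on the traces of cycles, so it is invariant. On a finite structure, it holds iff some cycle at the initial world has trace in $(\#(0011)^+)^\omega$ and meets the following condition: between any two consecutive letters $\#$, some factor $0011$ starts at a world that has a loop with trace in $(0011)^+$. For one direction, take $n$ larger than the number of worlds. For the other, insert $n$ copies of each of these loops. The condition is MSO-definable by Proposition 1. ∎

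### Expressiveness

The *ω-expansion* of a transition system is its tree unravelling with every child repeated countably many times. We use the main lemma of Janin and Walukiewicz [12]:

> For every MSO sentence $\theta$ there is a μ-calculus sentence that holds in a transition system iff $\theta$ holds in its ω-expansion.

We combine it with an unwinding that gives each world private copies of its loops. This follows the cactus models of [7], recently revisited in [2], and the trees with back edges of [10].

**Theorem 2 (Completeness for Loops).** A property of countable Kripke structures is definable in $L_\mu^{\mathrm{loop}}$ iff it is MSO-definable and invariant under loop-bisimulation.

*Proof.* One direction is Proposition 1. For the other, let $\theta$ be an invariant MSO sentence.

Given $\mathcal K$, define a transition system $\mathcal K^\sharp$ with four actions. It contains $\mathcal K$, whose edges carry the action $\mathit{edge}$. For each loop $\lambda=w_0\dots w_{m-1}$, it also contains a *chain* of unlabelled states $(\lambda,1),\dots,(\lambda,m)$, with transitions
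$$w_0\xrightarrow{\mathit{enter}}(\lambda,1),\qquad(\lambda,i)\xrightarrow{\mathit{next}}(\lambda,i+1),\qquad(\lambda,i)\xrightarrow{\mathit{exit}}w_i\qquad(1\leq i<m).$$

Let $U$ be the ω-expansion of $\mathcal K^\sharp$. Its nodes are *world nodes* or *chain nodes*, according to the state they copy. For a chain node $t$ that is not a leaf, let $[t]$ be the set of its $\mathit{exit}$-children. For a leaf $t$, let $[t]$ consist of its nearest ancestor that is a world node.

Define a Kripke structure $\mathcal K^*$ on the world nodes, with the following edges:

- the $\mathit{edge}$-transitions of $U$;
- from $x$ to every member of $[t]$, if $t$ is an $\mathit{enter}$-child of $x$;
- from every member of $[t]$ to every member of $[t']$, if $t'$ is a $\mathit{next}$-child of $t$.

The projection from $\mathcal K^*$ to $\mathcal K$ preserves labels and edges, and therefore loops. Every outgoing edge and every loop at the image of a node lifts to that node. So the projection is a loop-bisimulation. Moreover, $\mathcal K^*$ is MSO-definable in $U$, uniformly in $\mathcal K$. The lemma above thus gives a μ-calculus sentence $\psi$ with
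$$\mathcal K\models\theta\iff\mathcal K^*\models\theta\iff\mathcal K^\sharp\models\psi.$$

It remains to eliminate the chains. Take an alternating parity automaton for $\psi$ whose transitions are positive Boolean combinations of literals and terms $\langle a\rangle q$ and $[a]q$. Call the accepting player Eve. A play that enters a chain in state $q$ either ends there or exits at some index $i$ in some state $q'$. Let $c$ be the largest priority seen on the chain.

Consider words $a_0\dots a_{m-1}$ whose letters are sets of pairs $(q',c)$. Put such a word in $\Gamma_q$ if, on a chain of length $m$ entered in state $q$, Eve can force a win or an exit with $(q',c)\in a_i$. This language is closed under enlarging letters. It is regular, because its definition describes an alternating finite automaton.

We now build an automaton over $\mathcal K$. Its states are the pairs $(q,c)$, and the priority of $(q,c)$ is the maximum of $c$ and the priority of $q$. Its transition is that of $q$, with the following replacements, where $\bar s$ lists all the new states:

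- $\langle\mathit{edge}\rangle q'$ and $[\mathit{edge}]q'$ become $\Diamond(q',0)$ and $\Box(q',0)$;
- $\langle\mathit{enter}\rangle q'$ becomes $\mathsf{loop}_{\Gamma_{q'}}(\bar s)$;
- $[\mathit{enter}]q'$ becomes $\neg\mathsf{loop}_{\Gamma'}(\neg\bar s)$, where $\Gamma'$ contains the words whose letterwise complement is outside $\Gamma_{q'}$;
- the remaining diamonds become false and the remaining boxes become true.

By closure under enlarging letters, the third replacement says that every loop fits a word of $\Gamma_{q'}$. The new acceptance game is therefore the old one with each passage through a chain contracted to one step, and with its largest priority retained. The two games have the same winner. The usual translation of parity automata into formulas uses only monotonicity [1], so it yields a sentence of $L_\mu^{\mathrm{loop}}$. ∎

Let $z$ be a fresh proposition. The *idle extension* $\mathcal K^z$ of $\mathcal K$ adds, for each world $w$, a world $w^z$ labelled $\{z\}$ and the edges $w\to w^z\to w$.

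**Corollary 1.** An MSO sentence that is invariant under cycle-bisimulation on idle extensions of countable structures is equivalent on them to a regular sentence of $L_\mu^{\circlearrowleft}$.

*Proof.* Let $\theta$ be such a sentence. Loop-bisimilar structures have loop-bisimilar idle extensions: delete the idle detours from a loop, match what remains, and reinsert them. So the property $\mathcal K^z\models\theta$ of $\mathcal K$ is invariant under loop-bisimulation. It is MSO-definable, since a set of worlds of $\mathcal K^z$ is coded by two sets of worlds of $\mathcal K$. By Theorem 2, it is definable in $L_\mu^{\mathrm{loop}}$.

To evaluate this definition in $\mathcal K^z$, restrict its diamonds to worlds satisfying $\neg z$. Replace each $\mathsf{loop}_\Gamma$ by a cycle quantifier asking for a word of $\Gamma$ on worlds satisfying $\neg z$, followed by $(\neg z\ z)^\omega$. Such a path ends in $(x\,x^z)^\omega$ for some world $x$, and it is a cycle at $w$ exactly when $x=w$. ∎

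## 4 Limits of Cycle Quantification

Most of this section is devoted to the following result.

**Theorem 3 (Incompleteness).** No sentence of $L_\mu^{\circlearrowleft}$, regular or not, defines $\Phi$ over countable Kripke structures.

We build a model of $\Phi$, remove the loops that $\Phi$ requires, and show that a given sentence stays true. The intermediate structures may be uncountable. Lemma 3 will return us to countable ones.

### Trees of Triangles

A *rootless tree* is a set $T$ with a parent map $x\mapsto x^+$ and a height function into $\mathbb Z$ that increases by one from child to parent. The structure $\mathcal K(T)$ has, for each $x\in T$, a world $x$ labelled $0$ and a world $\hat x$ labelled $1$. Its edges are
$$x\to x\qquad\text{and}\qquad x\to x^+\to\hat x\to x.$$
An edge is *$x$-tight* if it lies on a triangle $u\to x^+\to\hat u\to u$ for some child $u$ of $x^+$.

**Lemma 1.** Let $x\in T$.

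1. A loop at $x$ has trace in $(001)^+$ iff all its edges are $x$-tight.
2. If $T$ has no infinite descending chain, then $\mathcal K(T)$ with initial world $x$ satisfies $\Phi$.

*Proof.* Reading $001$ from a node means staying put or moving to the parent, and then descending to a child. A loop returns to its initial height, so in a loop with trace in $(001)^+$ every factor $001$ must use the parent. All its edges are then $x$-tight. The converse is immediate.

For the second item, $x\,x^+\hat x$ is a loop with trace $001$. Reading $01$ from a node $y$ leads to a child of $y$. Reading $001$ from a proper descendant of $y$ leads to a proper descendant of $y$. So a path with trace in $(01(001)^*)^\omega$ would give an infinite descending chain. ∎

Fix an initial world $w\in T$. We define $\mathcal K'(T,w)$ by adding *new* worlds to $\mathcal K(T)$: a copy $y^\circ$ of each world $y$ on a $w$-tight edge, and a further copy $r$ of $w$. The initial world is $r$. Let $h$ send each world to its original, from which it takes its label.

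There is an edge $y\to y'$ whenever $h(y)\to h(y')$, with one restriction. If $y$ is new and $h(y)\to h(y')$ is $w$-tight, then $y'$ must be $h(y')^\circ$. Thus $h$ maps paths to paths and cycles to cycles.

**Lemma 2.** In $\mathcal K'(T,w)$ the following hold.

1. Every path from $h(y)$ lifts to a path from $y$. If $y\neq r$, every loop at $h(y)$ lifts to a loop at $y$.
2. A loop at $w$ lifts to a loop at $r$ iff its trace is outside $(001)^+$. In particular, $r$ has no loop with trace in $(001)^+$.
3. An infinite concatenation of loops at $w$ lifts to a cycle at $r$ if infinitely many of these loops have trace outside $(001)^+$.

*Proof.* We may always move to the $\circ$-copy of the next world if it has one, and to the original otherwise. This lifts all paths, and it lifts loops to loops at the $\circ$-copies. Old worlds keep their loops. This proves the first item.

A lift from $r$ that uses only $w$-tight edges stays among the $\circ$-copies and cannot return to $r$. If a loop has some other edge, use copies until the first such edge, continue among the old worlds, and let the last edge enter $r$. With Lemma 1, this proves the second item.

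For the third, group the loops so that each group contains an edge that is not $w$-tight. ∎

This construction already rules out interpolation.

**Theorem 4 (No Invariant Interpolants).** There are Cycle-CTL\* formulas $\alpha$ and $\beta$, sharing only the proposition $p$, such that $\alpha$ entails $\beta$, but no cycle-bisimulation-invariant property of countable structures over $\{p\}$ is entailed by $\alpha$ and entails $\beta$.

*Proof.* Let $\tau$ be an LTL formula saying that the trace over $p$ is $(001)^\omega$. Put
$$\alpha=s\wedge\mathsf E^{\circlearrowleft}\big(\tau\wedge\mathsf G(s\to\mathsf{XX}p)\big),\qquad\beta=t\to\mathsf E\big(\tau\wedge\mathsf{XF}(t\wedge\mathsf{XX}p)\big).$$
A cycle witnessing $\alpha$ can return only at positions divisible by three. So $\alpha$ provides a loop with trace in $(001)^+$, and repeating this loop witnesses $\beta$.

Take $T=\mathbb Z$ with $x^+=x+1$, and let $w=0$. Then $\mathcal K(T)$ satisfies $\alpha$ when $s$ holds only at $w$. By Lemma 2, $\mathcal K'(T,w)$ falsifies $\beta$ when $t$ holds only at $r$. It suffices to show that, over $\{p\}$, equality of labels is a cycle-bisimulation between these structures.

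By translation symmetry, equally labelled worlds of $\mathcal K(T)$ have the same traces of paths and of cycles. By Lemma 2, we need only find at $r$ the cycle traces $v(001)^\omega$, where $v$ is empty or the trace of a loop at $w$. We have
$$v(001)^\omega=(v0)(010)^\omega.$$
Both $v0$ and $010$ are traces of loops at $w$, using the self-loop and the child of $w$ respectively. Neither belongs to $(001)^+$, so these loops lift to $r$. ∎

### Games and Automata

Write a sentence $\varphi$ in positive normal form, using $\wedge$, $\nu$ and the universal duals of the two quantifiers. Assume that each variable is bound once, and regard its binder as its immediate subformula.

The positions of the *evaluation game* are the pairs $(y,\psi)$ of a world and a subformula. A set $Y$ of positions *supports* $(y,\psi)$ if $\psi$ is true at $y$ when each immediate subformula $\chi$ is interpreted as $\{y':(y',\chi)\in Y\}$. Here binders and variables simply pass on the value of their immediate subformula.

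In each round, Eve chooses a supporting set and Adam chooses one of its members. A player who cannot move loses. Eve wins an infinite play if the largest priority seen infinitely often is even. With the usual priorities on subformulas, Eve wins from $(y,\varphi)$ iff $\varphi$ holds at $y$, and she then has a positional winning strategy. These facts hold for arbitrary monotone modalities and structures of any size [4, 8, 16]. We take all these priorities to be at least $2$.

**Lemma 3.** If a structure of any cardinality satisfies $\varphi\in L_\mu^{\circlearrowleft}$, then every countable set of its worlds is contained in a countable induced Kripke substructure that satisfies $\varphi$.

*Proof.* Fix a positional strategy that wins on Eve's winning region. Add the initial world to the given set, and close it under two operations:

- for each world, add a successor;
- for each world $y$ and each winning position $(y,\psi)$ where $\psi$ begins with an existential quantifier, add a path or cycle witnessing that Eve's chosen set supports this position.

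The closure is countable. Eve's sets, restricted to it, remain supporting, because existential witnesses have been kept and universal quantifiers range over fewer paths. So her strategy still wins. ∎

A *walking automaton* has a set of states of any cardinality. Each state has an owner, a priority from a fixed finite set, and a set of instructions $(d,q')$ with $d\in\{\text{stay},\text{up},\text{down}\}$. On a rootless tree it defines a parity game with positions $(x,q)$. The owner of $q$ chooses an instruction, and also a child if the direction is down. A player who cannot move loses.

Given a node $w$, the *game with pushes* gives Adam an additional power. At any position $(w^+,q)$, before the next move is made, he may replace it by $(w,q)$. He may do so infinitely often.

The next lemma is the core of the proof. It summarises a subtree by the exits that Eve can force, as is done for two-way automata and pushdown games [14, 15].

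**Lemma 4.** For every walking automaton there are a rootless tree $T$ without infinite descending chains and a node $w$ such that, whenever Eve wins from $(w,q)$, she also wins from $(w,q)$ in the game with pushes.

*Proof.* The *outcome* of a finite segment of play with at least one move is the pair $(q',c)$, where $q'$ is its last state and $c$ is the largest priority of a state from which a move was made.

For each ordinal $\xi$, let $T_\xi$ be the rooted tree with one immediate subtree $T_\eta$ for each $\eta<\xi$. Consider plays that start at its root and are cut off when they move up from the root. The *profile* of $T_\xi$ is the set of pairs $(q,X)$ for which Eve has a strategy from state $q$ such that every play is either won by her inside $T_\xi$ or cut off with an outcome in $X$.

The possible profiles form a set. Hence there are ordinals $\xi_0<\xi_1<\cdots$ with the same profile $P$. Each $T_{\xi_n}$ is an immediate subtree of $T_{\xi_{n+1}}$, so their union is a rootless tree $T$ without infinite descending chains. Let $x_n$ be the root of $T_{\xi_n}$. Then $x_n^+=x_{n+1}$. Put $w=x_0$.

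*Claim $(n)$.* Let $(q,X)\in P$. From $(x_n,q)$, in the game with pushes, Eve can ensure that she either wins the play or stops it at some node $x_m$ with $m\leq n+1$ and with an outcome in $X$.

We first describe a *simulation step*. Suppose that Eve keeps an imagined play without pushes, consistent with a strategy $\sigma$ and currently at $(x_j,q)$. Assume that she wins all its $\sigma$-continuations that stay in the subtree of $x_j$. Suppose also that the real play is at $(x_m,q)$ and that Claim $(m)$ holds.

Let $X'$ be the set of outcomes of the $\sigma$-continuations from the current position to their first arrival at $x_{j+1}$. Then $(q,X')\in P$. By Claim $(m)$, Eve either wins the real play or stops it at a node $x_{m'}$, with $m'\leq m+1$ and with an outcome in $X'$. In the latter case she extends the imagined play by a continuation with that outcome. The imagined play is now at $x_{j+1}$. The two plays are again in the same state, and their new segments have the same largest priority.

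We prove Claim $(n)$ by strong induction. Eve follows a strategy $\sigma$ witnessing $(q,X)\in P$ in $T_{\xi_n}$. If Adam never pushes, she wins or stops on arrival at $x_{n+1}$. If he does push, then $n\geq1$. At the first push, Eve retains the play so far as her imagined play. It is at $x_1$, while the real play is at $x_0$.

She now performs simulation steps for $j=1,\dots,n$. Before step $j$, the real play is at some $x_m$ with $m\leq j-1<n$, so the induction hypothesis applies. Unless she wins during one of these steps, the imagined play leaves $T_{\xi_n}$ with an outcome in $X$. The real play has the same outcome and is at some $x_m$ with $m\leq n$. She stops it there. This proves the claim.

Finally, let $\sigma$ be winning from $(x_0,q)$ without pushes. Eve performs simulation steps for $j=0,1,2,\dots$. If some step does not stop, she wins. Otherwise, the real and imagined plays split into infinitely many segments with the same largest priorities. The imagined play is won by Eve, so the real one is too. ∎

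We now build a walking automaton $\mathcal A_\varphi$, independent of $T$, that evaluates $\varphi$ on $\mathcal K(T)$. One bit of its state says whether the current world is $x$ or $\hat x$. It can therefore follow any edge of $\mathcal K(T)$, and it knows the current label.

Its *main positions* are the positions of the evaluation game, with the same priorities. All other states have priority $0$ or $1$. Eve *secures* a set $Y$ if she can ensure that the next main position is in $Y$, and that she wins the play if there is none. We arrange that

$(*)$ from a main position, Eve secures $Y$ iff $Y$ supports that position in $\mathcal K(T)$.

For literals, Boolean connectives, binders and variables, the usual moves achieve this. Consider a quantifier with arguments $\varphi_1,\dots,\varphi_k$.

A *marked letter* is a letter of $\Sigma_k$ together with a label, $0$ or $1$. The trace of a marked word is its sequence of labels. Given $Y$, write $a@y$ if $y$ has the label of $a$ and $(y,\varphi_j)\in Y$ for all $j\in a$. For a finite marked word $A$, write $\mathrm{Lp}(y,A)$ if $A$ is empty, or if $A=a_0\dots a_{n-1}$ and some loop $y_0\dots y_{n-1}$ at $y$ satisfies $a_i@y_i$ for all $i$.

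*Loops.* For $x\in T$ and nonempty $A$, the statement $\mathrm{Lp}(x,A)$ holds iff one of the following does:

1. $A=BC$ with $B,C$ nonempty, $\mathrm{Lp}(x,B)$ and $\mathrm{Lp}(x,C)$;
2. $A=a$ and $a@x$;
3. $A=aBbc$ with $a@x$, $\mathrm{Lp}(x^+,B)$, $b@x^+$ and $c@\hat x$;
4. $A=abBc$ with $a@x$ and, for some child $u$ of $x$, $b@\hat u$, $\mathrm{Lp}(u,B)$ and $c@u$.

Indeed, a loop that does not revisit $x$ is the self-loop, or it returns through the triangle by which it left. Similarly, for nonempty $A$, the statement $\mathrm{Lp}(\hat x,A)$ holds iff $A=aBbCc$ with
$$a@\hat x,\quad\mathrm{Lp}(x,B),\quad b@x,\quad\mathrm{Lp}(x^+,C),\quad c@x^+.$$

Let Eve resolve the existential choices in these equivalences, and let Adam resolve the conjunctions. A condition $(y,\varphi_j)\in Y$ is played by moving to that main position. All moves are local, and the words get shorter at each recursive call. By induction, Eve secures $Y$ in this game iff $\mathrm{Lp}(y,A)$ holds for $Y$.

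*Path quantifiers.* At $(y,\mathsf E_\Lambda(\bar\varphi))$, Eve chooses a word $a_0a_1\dots\in\Lambda$ and builds a path edge by edge. At its $i$-th world $y_i$, Adam may move to $(y_i,\varphi_j)$ for any $j\in a_i$. The intermediate states have priority $0$.

*Cycle quantifiers.* At $(y,\mathsf E^{\circlearrowleft}_\Lambda(\bar\varphi))$, Eve chooses a word of $\Lambda$, marks it, and factorises it into nonempty finite words $A_0A_1\cdots$. Adam chooses $i$, and they play $\mathrm{Lp}(y,A_i)$.

We give Adam some *extra challenges* in one case. Suppose that $y=x\in T$ and that $A_i$ has trace in $(001)^+$ for all $i\geq i_0$, with $i_0$ least. Write
$$A_{i_0}A_{i_0+1}\cdots=a\,C_1C_2\cdots,\tag{1}$$
where each $C_j$ has length three, and hence trace $010$. Adam may also choose $j$ and move up to play $\mathrm{Lp}(x^+,C_j)$. By Lemma 1, these statements follow from the statements $\mathrm{Lp}(x,A_i)$. So the extra challenges do not change which sets Eve secures.

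*Universal quantifiers.* Use the game for the corresponding existential quantifier, without extra challenges, with the players exchanged and with intermediate priority $1$. By determinacy, Eve secures $Y$ in this game iff she cannot secure the complement of $Y$ in the existential one. This is the support condition for the dual quantifier.

This completes the construction and establishes $(*)$.

### Countable Structures

*Proof of Theorem 3.* Suppose that $\varphi$ defines $\Phi$ over countable structures. Let $T$ and $w$ be given by Lemma 4 for $\mathcal A_\varphi$. Write $\mathcal K$ for $\mathcal K(T)$ with initial world $w$, and $\mathcal K'$ for $\mathcal K'(T,w)$.

By Lemma 1, every induced Kripke substructure of $\mathcal K$ containing $w$, $w^+$ and $\hat w$ satisfies $\Phi$. Lemma 3, applied to $\neg\varphi$, therefore shows that $\mathcal K\models\varphi$. By $(*)$, and because main positions have the dominant priorities, Eve wins the game of $\mathcal A_\varphi$ from $(w,\varphi)$. By Lemma 4, she has a winning strategy $\sigma$ in the game with pushes.

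Consider only the plays in which Adam pushes in exactly one situation: when an extra challenge issued at $w$ has just moved the token to $w^+$. In these plays the extra challenges at $w$ test $\mathrm{Lp}(w,C_j)$, and nothing else changes.

We turn $\sigma$ into a strategy for the evaluation game on $\mathcal K'$, starting at $(r,\varphi)$. At a position $(y,\psi)$, Eve keeps a $\sigma$-play ending at $(h(y),\psi)$. Let $Y$ be the set of main positions that can come next in this play. She secures $Y$, because $\sigma$ is winning. In the evaluation game she chooses
$$Y'=\{(y',\chi):(h(y'),\chi)\in Y\}.$$
After Adam's answer, she extends the $\sigma$-play to the corresponding member of $Y$.

We check that $Y'$ supports $(y,\psi)$. The ordinary challenges are unchanged, so $Y$ supports $(h(y),\psi)$ in $\mathcal K$. This settles all cases but one:

- for operators other than quantifiers, the conclusion is immediate;
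- for universal quantifiers, it holds because $h$ preserves paths and cycles;
- for existential quantifiers, it follows from Lemma 2(1), except for a cycle quantifier at $y=r$.

In the remaining case, let $A_0A_1\cdots$ be the factorisation chosen by $\sigma$. Every $\mathrm{Lp}(w,A_i)$ holds for $Y$. If infinitely many factors have trace outside $(001)^+$, then Lemma 2(3) gives the required cycle at $r$.

Otherwise the extra challenges apply, and every $\mathrm{Lp}(w,C_j)$ holds for $Y$. Using (1), we factorise the same word as
$$(A_0\cdots A_{i_0-1}\,a)\;C_1\,C_2\cdots.$$
We have $a@w$, since $a$ is the first letter of $A_{i_0}$. Using the self-loop at $w$, we obtain $\mathrm{Lp}(w,A_0\cdots A_{i_0-1}a)$. So every factor is realised by a loop at $w$. All their traces end in $0$, so none belongs to $(001)^+$. By Lemma 2(2), all these loops lift to loops at $r$. Their concatenation is the required cycle.

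Thus Eve always has a legal move. An infinite play has the priorities of the main positions of a $\sigma$-play, so she wins it. Hence $\mathcal K'\models\varphi$. By Lemma 3, a countable substructure of $\mathcal K'$ satisfies $\varphi$. By Lemma 2(2), its initial world has no loop with trace in $(001)^+$, so it does not satisfy $\Phi$. This is a contradiction. ∎

### Finite Structures

The preceding proof needs infinite structures. For regular formulas, the property $\Psi$ gives a counterexample in the finite.

**Theorem 5 (Incompleteness in the Finite).** No regular sentence of $L_\mu^{\circlearrowleft}$ defines $\Psi$ over finite Kripke structures.

*Proof.* Let $\mathcal C$ have one world for each label $0,1,\#$, all nine edges, and the initial world labelled $\#$. It satisfies $\Psi$. For $N\geq1$ we define a finite structure $\mathcal K_N$ with four kinds of worlds.

- There is one *free* world for each label. It has edges to all worlds.
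- The *monitor* worlds $m_1,m_2,m_3,m_4,m_\#$ have labels $0,0,1,1,\#$. The *monitor edges* are
$$m_\#\to m_1\to m_2\to m_3\to m_4\to m_1,\qquad m_4\to m_\#.$$
A monitor world also has an edge to the free world of each label that none of its monitor successors carries.
- The *chain* $m_\#\to c_1\to\dots\to c_{4N}$ has new worlds $c_i$ spelling $(0011)^N$. Let $m(i)$ be the monitor world with index $i$ modulo $4$, and let $m'(i)$ be the other monitor world with the same label. The world $c_i$ has edges from the monitor predecessors of $m'(i)$, and edges to the monitor successors of both $m(i)$ and $m'(i)$. Unless $m(i)=m_3$, it also has an edge to the free world labelled $\#$.
- The initial world $r$ has label $\#$ and the same successors as $m_\#$. Its only predecessors are the free worlds.

Call the word between two consecutive letters $\#$ a *block*, and call it *long* if it belongs to $(0011)^{>N}$.

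*The structure $\mathcal K_N$ does not satisfy $\Psi$.* Consider a path from $r$ with trace in $(\#(0011)^{>N})^\omega$. This trace determines a unique path along monitor edges from $m_\#$. Call its current world the *expected* one. We claim that, after the first position, our path is always at one of the following:

1. the expected world;
2. a world $c_i$, where $i$ is the current position within the block;
3. a world $c_i$ for which $m'(i)$ is the expected world.

This follows by induction. The monitor successors of $m(i)$ and of $m'(i)$ have disjoint sets of labels. So from a chain world the path can enter only the expected monitor world, and in case 3 it cannot continue to $c_{i+1}$. A free world cannot be entered in case 1, since the next label has a monitor edge. It cannot be entered in case 2, since the block is longer than the chain. In case 3, the block can end only if $m'(i)=m_4$, and then $c_i$ has no free successor. The claim follows, so the path never returns to $r$.

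*Traces in $\mathcal K_N$.* Every world has a monitor or free successor of each label. So equally labelled worlds of $\mathcal K_N$ and $\mathcal C$ have the same path traces.

Let $y\neq r$, and take a word that begins with the label of $y$ and contains it infinitely often. If $y$ is free, this word is the trace of a cycle among the free worlds. Otherwise, read it from $y$ through monitor and free worlds. If a free world is reached, stay among the free worlds and return to $y$ at the next occurrence of its label. If not, the path visits every monitor world with that label infinitely often. It then returns to $y$ directly or, if $y=c_i$, by entering $c_i$ in place of $m'(i)$. Repeating the argument gives a cycle. Thus $y$ has the same cycle traces as its counterpart in $\mathcal C$.

From $r$ or $m_\#$, a long block can be read along the monitor back to $m_\#$. Any other block, with its closing $\#$, allows a move to a free world: use the chain if the block is $(0011)^j$ with $1\leq j\leq N$, and leave the monitor otherwise. So every word that begins with $\#$ and has infinitely many blocks that are not long is the trace of a cycle at $r$.

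*Indistinguishability.* Fix a regular sentence $\varphi$. If the arguments of one of its quantifiers are interpreted by sets of labels, that quantifier tests an ω-regular language of traces. Finitely many languages arise in this way. Fix Büchi automata for them.

Choose $N$ such that every long block has the same effect in all these automata as some $(0011)^j$ with $1\leq j\leq N$. The effect of a word records which pairs of states it connects, and which it connects through an accepting state. Replacing all long blocks by such shorter ones preserves membership in each language. Hence each language contains the trace of a cycle at $r$ iff it contains the trace of a cycle at the initial world of $\mathcal C$.

Every operator of $\varphi$ therefore maps sets determined by labels to sets determined by labels, and does so in the same way on both structures. By induction on subformulas and fixpoint approximants, $\mathcal K_N$ and $\mathcal C$ agree on $\varphi$. ∎

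## 5 Discussion

Over countable structures we have obtained the strict hierarchy
$$\text{Cycle-CTL}^*\ <\ \text{regular }L_\mu^{\circlearrowleft}\ <\ \text{cycle-bisimulation-invariant MSO}\ <\ L_\mu^{\mathrm{loop}},$$
whose last member equals loop-bisimulation-invariant MSO. The first separation follows from [10], and the second from Theorems 1 and 3. The last inclusion follows from Theorem 2, and it is strict because having a self-loop is not invariant under cycle-bisimulation.

Theorem 3 shows that the middle gap cannot be closed by any choice of path formulas. Theorem 2 and Corollary 1 give two ways to avoid it: match finite loops in the bisimulation, or let the system reveal its returns through idle steps.

Our results do not exclude an effective syntax of a different kind for cycle-bisimulation-invariant MSO. By Theorem 2, one would exist if invariance under cycle-bisimulation were decidable for $L_\mu^{\mathrm{loop}}$. We leave this open. We also do not know whether Theorem 2 holds over finite structures, or whether $\Phi$ remains inexpressible there.
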